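# Online Learning and Information Exponents: The Optimal Time / Batch Size Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many one-pass gradient steps of batch size $n$ are needed to weakly recover a single-index target with information exponent $\ell\ge3$ in dimension $d$. For $n\lesssim d^{\ell-1}$, Arnaboldi et al. (2024) proved that $\tilde O(d^{\ell-1}/n)$ steps of projected SGD suffice on the correlation loss. Their guarantee for the square loss stops improving at $n=d^{\ell/2}$.

We first remove this barrier. Under a sign condition met by standard activations, one constant learning rate gives $O(d^{\ell-1}/n+\log\log d)$ steps for either loss and from every initialization. We then lower the exponent itself. For targets of generative exponent one, such as all non-even polynomials, stepping on one of two fresh batches needs only $O(d/n^{1/(\ell-1)}+\log\log d)$ steps. The main term is the $(\ell-1)$-th root of the previous bound. Finally, we prove a matching lower bound for every optimizer that sees one minibatch gradient per fresh batch. For $n\ge d^{\ell-1}$, our upper and lower bounds differ by an additive constant.

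## 1 Introduction

A minibatch gradient can be computed in parallel, whereas successive steps cannot. It is therefore natural to fix the batch size and ask for the fewest steps with which a model can learn a feature.

Gaussian single-index models are a standard setting for this question. With one sample per step, online SGD needs about $d^{\ell-1}$ steps, where $\ell\ge 3$ is the information exponent of the target [2]. Arnaboldi, Dandi, Krzakala, Loureiro, Pesce and Stephan [1] showed that batches of size $n$ divide this time by $n$, up to logarithms. Their speed-up lasts until $n=d^{\ell/2}$ for the square loss and until $n=d^{\ell-1}$ for the correlation loss. They attribute the difference to a self-interaction term in the gradient of the square loss.

These guarantees are upper bounds for one update rule. We keep the same student, losses and stream of minibatch gradients, and ask for the best time that any rule can achieve. The self-interaction turns out to be removable, and the linear tradeoff is in general far from optimal.

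## 2 Setting, contributions, and related works

As in the theorems of [1], the student is a single neuron $\sigma(\langle w,z\rangle)$ with $w\in\mathbb S^{d-1}$.

**Data model —** Samples are independent copies of
$$z\sim\mathcal N(0,I_d),\qquad y=h^\star(\langle w^\star,z\rangle)+\sqrt\Delta\,\xi,$$
where $\|w^\star\|=1$, $\Delta\ge0$, and $\xi\sim\mathcal N(0,1)$ is independent of $z$. We write $u=\langle w,z\rangle$ and $v=\langle w^\star,z\rangle$.

**Hardness of the target —** Let $c_j$ and $c_j^\star$ be the coefficients of $\sigma$ and $h^\star$ in the orthonormal Hermite basis. The information exponent is $\ell=\min\{j\ge1:c_j^\star\neq0\}$. The target has *generative exponent one* [5] if $\mathbb E[v\mid y]$ is not almost surely zero. This holds for every non-even polynomial $h^\star$, because some power of such a polynomial correlates with $v$ [6, Proposition 6].

**Training algorithm —** The loss is either the square loss $\frac12(y-\sigma(u))^2$, for which we set $\vartheta=1$, or the correlation loss $1-y\sigma(u)$, for which $\vartheta=0$. On a fresh batch of $n$ samples, the negative gradient is
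$$G=\frac1n\sum_{i=1}^n a_iz_i,\qquad a_i=a(y_i,u_i),\qquad a(y,u)=(y-\vartheta\sigma(u))\,\sigma'(u).$$
Projected SGD is the iteration
$$w_{t+1}=\frac{w_t+\gamma G_t}{\|w_t+\gamma G_t\|}.\tag{1}$$

**Weak recovery —** With $m_t=\langle w_t,w^\star\rangle$ and $\eta>0$ independent of $d$, the recovery time is $t_\eta=\min\{t:|m_t|\ge\eta\}$.

**High-dimensional regime —** The functions $\sigma,h^\star$ and the noise level are fixed, $d$ is large, and $n$ is arbitrary. Constants never depend on $d$ or $n$. We set
$$q=\ell-1,\qquad D=\frac{d^{q}}n,\qquad \lambda=D^{-1/2},\qquad \Lambda=\log_q\Big(1+\frac{\log d}{\log(2+\lambda)}\Big).$$
Thus $\Lambda=\log_q\log d+O(1)$ for $n\le d^q$, and $\Lambda=O(1)$ for $n=d^\mu$ with fixed $\mu>q$.

Our **main contributions** are as follows.

- The update (1) with a suitable constant learning rate recovers the target in expected time $\Lambda+O(1+D)$, for both losses and from every starting point (Theorem 1). For the square loss at $n=d^{\ell-1}$, this replaces $\tilde O(d^{\ell/2-1})$ by $\log_{\ell-1}\log d+O(1)$.
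- For targets of generative exponent one, choosing between two batches reduces the time to $\Lambda+O(D^{1/q})$ (Theorem 2).
- Every first-order method needs $\Omega(D^{1/q})$ steps and $\Lambda-O(1)$ steps (Theorem 3). For each fixed number of steps we also find the critical batch size exponent (Corollary 2).
- Learning rates chosen before the batch is seen cannot bring (1) below $D^{1-o(1)}$ steps (Theorem 4).

**Other related works —** The closest work is [1]. Recovery in one step at $n\approx d^\ell$ is due to [3]. Lower bounds for SGD with batch size one and restricted learning rates appear in [2] and, without projection, in [12].

Fewer samples suffice if one changes the gradients that are computed or reuses data. Examples include smoothing [4], label transformations [5, 8], repeated batches [6, 7, 11], and averaged Langevin dynamics on a fixed data set [10]. These methods lie outside our model. With a transformed loss, in particular, the targets of Theorem 2 can be learned faster than Theorem 3 allows for the original loss.

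Our selection rule shares with [6, 7, 9] the idea of making the update depend nonlinearly on the labels. The nearest precedent is the alternating SGD of [9], which rescales a single-sample gradient by a label-dependent factor. Selecting samples or clients by their loss has been studied for other purposes [17, 18].

The form of $\Lambda$ comes from tensor power iteration. Huang et al. [13] analyzed a constant number of its steps, and Wu and Zhou [14] proved its $\log\log$ convergence time. Our general lower bound follows the established strategy of tracking how much of a randomly rotated signal lies in the explored subspace [15, 16].

## 3 Time / Complexity tradeoffs

The first two assumptions are those of [1], with the continuity of $\sigma$ made explicit and $\ell\ge3$ as in their phase diagram.

**Assumption 1 (Growth).** The activation $\sigma$ is locally Lipschitz. Both $\sigma'$ and $h^\star$ are measurable and polynomially bounded.

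**Assumption 2 (Well-posedness).** We have $\ell\ge3$ and $c_\ell c_\ell^\star>0$.

For odd $\ell$ this only requires $c_\ell\ne0$, since replacing $(w^\star,h^\star)$ by $(-w^\star,h^\star(-\,\cdot))$ fixes the sign.

**Assumption 3 (Sign of the self-interaction).** The constant
$$c_\sigma=\mathbb E\big[(\vartheta\sigma(u)-\mathbb Ey)\,u\,\sigma'(u)\big]$$
is nonnegative.

For centered labels, $c_\sigma=0$ for the correlation loss. For the square loss it is then positive for all nonconstant Hermite polynomials and all nonconstant nondecreasing $\sigma$ with $\sigma(0)=0$. Assumption 3 serves only to make our learning rates positive (see Remark 2).

### 3.1 Weak recovery with one-pass SGD

We parametrize the learning rate by
$$\gamma(\alpha)=\Big(c_\sigma+\frac1\alpha\sqrt{\frac dn}\Big)^{-1}.\tag{2}$$

**Theorem 1 (Projected SGD at every batch size).** *Under Assumptions 1–3 there are $\eta,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is $C$ such that, for all $d\ge C$, $n\ge1$ and $w_0\in\mathbb S^{d-1}$, the iteration (1) with $\gamma=\gamma(\varepsilon\min\{1,\lambda\})$ satisfies*
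$$\mathbb E\,t_\eta\le\Lambda+C\Big(1+\frac{d^{\ell-1}}n\Big).$$

Call the right side $T$. Since the bound holds from every starting point, the Markov property gives $\mathbb P(t_\eta>j\lceil2T\rceil)\le2^{-j}$. Taking $j\approx\log^2d$ recovers the confidence level of [1], without their assumption on the size and sign of $m_0$.

### 3.2 The self-interaction regime

Near the equator, $\langle G,w\rangle\approx-c_\sigma$. Hence (1) acts as a spherical step with learning rate about $\gamma/(1-\gamma c_\sigma)$. This relation already appears in the proofs of [1], where the denominator is kept away from zero.

The choice (2) lets the denominator tend to zero. This is safe because the radial part of the gradient fluctuates by only $n^{-1/2}$, whereas the tangential noise has size $\sqrt{d/n}$. Square-loss SGD therefore succeeds in the region where the phase diagram of [1] predicts failure. The price is precise tuning: for $n\le d^{\ell-1}$, the difference $1/\gamma-c_\sigma$ is set to order $d^{\ell/2}/n$. The constant $c_\sigma$ depends only on the loss, the activation and the mean label.

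### 3.3 Beyond the linear tradeoff

A *score* is a polynomially bounded measurable function $\psi(y,u)$. At each step, **selected-batch SGD** does the following:

1. Draw two fresh batches of size $n$.
2. Keep the batch with the larger value of $\sum_i\psi(y_i,u_i)$, breaking ties by a fair coin.
3. Apply (1) with the ordinary gradient of that batch.

Let $\mathbb E_0$ denote expectation when $u$ is independent of $(v,y)$. We call $\psi$ *informative* if
$$\kappa_\psi:=\mathbb E_0[\,v\,a(y,u)\,\psi(y,u)\,]>0.$$

**Theorem 2 (Selected-batch SGD).** *Suppose that Assumptions 1–3 hold and that $\psi$ is informative. There are $\eta>0$ and $n_0$ with the following property. For every $\delta>0$ and every sufficiently small $\varepsilon>0$ there is $C$ such that, if $d\ge C$ and $n_0\le n\le d^{\ell-1}/C$, selected-batch SGD with uniform initialization and $\gamma=\gamma(\varepsilon\lambda^{1/q})$ satisfies*
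$$t_\eta\le\Lambda+C\,\frac{d}{n^{1/(\ell-1)}}$$
*with probability at least $1-\delta$. Every target of generative exponent one admits an informative score.*

The loss itself is often a sufficient score. For the square loss and $\psi=\frac12(y-\sigma(u))^2$, expanding the cube gives
$$2\kappa_\psi=\mathbb E[vy^3]\,\mathbb E[\sigma'(u)]-3\,\mathbb E[vy^2]\,\mathbb E[\sigma(u)\sigma'(u)].$$
If this is nonzero, one of the rules "keep the higher loss" and "keep the lower loss" satisfies Theorem 2. The optimizer then uses only minibatch losses and gradients. An example is $h^\star=\pm\mathrm{He}_3$ with $\sigma=\operatorname{erf}$, where $\mathbb E[vy^3]=\pm324$ and $\mathbb E[vy^2]=0$.

Informally, the exponent arises as follows. Put $x=\sqrt d\,m$. The population gradient moves $x$ by about $\alpha\lambda x^q$ per step, and normalization pulls it back by about $\alpha^2x$. Selection biases the gradient noise by a constant fraction of a standard deviation, which adds a drift of order $\alpha$ at every batch size. With $\alpha\asymp1/L$, this drift carries $x$ to $L=\lambda^{-1/q}$ in about $L^2=D^{1/q}$ steps. From there the population gradient takes over.

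| Batch size | [1], square loss | [1], correlation loss | Theorem 1, both losses | Optimal time |
|---|---|---|---|---|
| $n\le d^{\ell/2}$ | $\tilde O(d^{\ell-1}/n)$ | $\tilde O(d^{\ell-1}/n)$ | $O(d^{\ell-1}/n)$ | $\Theta(d/n^{1/(\ell-1)})$ |
| $d^{\ell/2}\le n\le d^{\ell-1}$ | $\tilde O(d^{\ell/2-1})$ | $\tilde O(d^{\ell-1}/n)$ | $O(d^{\ell-1}/n+\log\log d)$ | $\Theta(d/n^{1/(\ell-1)}+\log\log d)$ |
| $n\ge d^{\ell-1}$ | $\tilde O(d^{\ell/2-1})$ | $\operatorname{polylog}d$ | $\Lambda+O(1)$ | $\Lambda+O(1)$ |

*Table 1: Steps to weak recovery. The first two entries of the last column assume generative exponent one and $n\ge n_0$.*

## 4 Optimality of the tradeoff

### 4.1 General first-order methods

**Definition 1 (First-order method).** A first-order method queries unit vectors $w_0,w_1,\dots$. Each query is answered, on a fresh batch, by the gradient $G_t$ and all the pairs $(y_i,u_i)_{i\le n}$. Each $w_t$ is a measurable function of the earlier answers and of a random seed independent of $w^\star$ and the data.

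There is no limit on memory or computation. The class contains momentum, preconditioning, adaptive learning rates and iterate averaging, provided the queried points are normalized. A final estimate counts as one more query. Selected-batch SGD uses two queries per step.

**Theorem 3 (Lower bound for all first-order methods).** *Suppose that Assumptions 1–2 hold and that $w^\star$ is uniform on the sphere. For all $\eta,\delta\in(0,1)$ there are $c,C>0$ such that, for all $d\ge C$ and $n\ge1$, every first-order method satisfies*
$$t_\eta\ge\max\Big\{\frac{c\,d}{n^{1/(\ell-1)}},\ \Lambda\Big\}-C$$
*with probability at least $1-\delta$.*

Since also $t_\eta\ge1$ with probability tending to one, Theorems 1–3 give the following.

**Corollary 1 (The optimal tradeoff).** *Under Assumptions 1–3, fix a sufficiently small $\eta>0$ and a success probability in $(0,1)$. For a target of generative exponent one and every $n\ge n_0$, the least number of queries with which a first-order method achieves weak recovery is*
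$$\Theta\Big(1+\frac d{n^{1/(\ell-1)}}+\Lambda\Big).$$
*For $n\ge d^{\ell-1}$ and any generative exponent, it is $\Lambda+O(1)$, and projected SGD attains it.*

Between $n=d^{\ell-1}$ and $n=d^\ell$, the steps can be counted exactly.

**Corollary 2 (From one step to $T$ steps).** *Under Assumptions 1–3, fix $T\ge1$, let $n=\lceil d^\mu\rceil$, and set*
$$\mu_T=\ell-1+\frac{\ell-2}{(\ell-1)^T-1}.$$
*If $\mu>\mu_T$, the algorithm of Theorem 1 with uniform initialization has $\mathbb P(t_\eta\le T)\to1$. If $\mu<\mu_T$ and $w^\star$ is uniform, every first-order method has $\mathbb P(t_\eta\le T)\to0$.*

The value $\mu_1=\ell$ is the one-step threshold of [3]. For $\ell=3$ the thresholds are $3,\frac73,\frac{15}7,\dots$

**Remark 1.** Appendix D of [1] conjectures that the polylogarithmic time at very large batch sizes is $O(\log d)$. Theorem 1 confirms this for $\ell\ge3$, with the smaller value $\Lambda+O(1)$. The proof of [1, Theorem 2] assumes $n=O(d^{\ell-1})$, and Theorem 3 shows that a restriction of this kind is needed there: a bounded number of steps does not suffice at $n=d^{\ell-1}\operatorname{polylog}d$.

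### 4.2 Projected SGD with arbitrary learning rates

The speed-up of Theorem 2 cannot be obtained by scheduling alone.

**Theorem 4 (Lower bound without selection).** *Suppose that Assumptions 1–2 hold. Run (1) from a uniform initialization with arbitrary rates $\gamma_t>0$, where $\gamma_t$ may depend on $w^\star$ and the past but not on the current batch. For all $\eta,\nu\in(0,1)$ there is $C$ such that, for $d\ge C$ and $n\ge1$,*
$$\mathbb P(t_\eta\le D^{1-\nu})\le C/D.$$

For $n=d^\mu$ with $0<\mu<\ell-1$, the best time exponent of projected SGD is therefore exactly $\ell-1-\mu$. For the targets of Theorem 2, the best exponent over all first-order methods is $1-\mu/(\ell-1)$.

## 5 Conclusions

For targets of generative exponent one, we have found the optimal number of minibatch gradient steps up to a constant factor, at every batch size above a constant. For higher generative exponents we have found it when $n\gtrsim d^{\ell-1}$. At smaller batch sizes it lies between the orders $D^{1/q}+\Lambda$ and $D+\Lambda$, and locating it remains open. So does the extension to several neurons and multi-index targets.

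## References

[1] L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. Online learning and information exponents: On the importance of batch size, and time/complexity tradeoffs. arXiv:2406.02157.

[2] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22, 2021.

[3] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.

[4] A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633.

[5] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[6] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.

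[7] L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.

[8] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

[9] K. C. Tsiolis, A. Mousavi-Hosseini, M. A. Erdogdu. From information to generative exponent: Learning rate induces phase transitions in SGD. arXiv:2510.21020.

[10] S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.

[11] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.

[12] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

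[13] J. Huang, D. Z. Huang, Q. Yang, G. Cheng. Power iteration for tensor PCA. arXiv:2012.13669.

[14] Y. Wu, K. Zhou. Sharp analysis of power iteration for tensor PCA. *JMLR* 25, 2024.

[15] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[17] V. Shah, X. Wu, S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

[18] Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.

## A Proof of Theorems 1 and 2

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line, and $d$ is always large enough. We write $t_\pm=\max\{\pm t,0\}$. We use the Marcinkiewicz–Zygmund inequality in the following form: for i.i.d. centered variables $X_i$ and $p\ge2$,
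$$\Big\|n^{-1/2}\sum_{i\le n}X_i\Big\|_p\le C_p\|X_1\|_p.\tag{3}$$

Fix $w$ with overlap $|m|\le1/2$, and put
$$e=\frac{w^\star-mw}{\sqrt{1-m^2}},\qquad \zeta=\langle e,z\rangle=\frac{v-mu}{\sqrt{1-m^2}}.$$
The law of $(u,v,\xi)$ depends only on $m$, and we write $\mathbb E_m$ for its expectation. By dominated convergence for the Gaussian density, $\mathbb E_m$ of a polynomially bounded measurable function is continuous in $m$. In particular, all moments of $a$ are bounded uniformly in $m$.

### A.2 The gradient on one batch

**Lemma 1.** *There is $\eta_0\in(0,1/16]$ such that, for $|m|\le\eta_0$,*
$$\mathbb E_m[a\zeta]=k(m)\,m^q\ \text{ with }c\le k(m)\le C,\qquad |\mathbb E_m[au]+c_\sigma|\le|\mathbb E_m[a\zeta]|,$$
*and both $\mathbb E_ma^2$ and $\operatorname{Var}_m(a\zeta)$ are at least $c$.*

*Proof.* Recall that $\mathbb E_m[f(v)g(u)]=\sum_jf_jg_jm^j$, where $f_j,g_j$ are Hermite coefficients. The term $\sigma(u)\sigma'(u)$ is independent of $\zeta$. For polynomial $h^\star$, Gaussian integration by parts in $\zeta$ therefore gives
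$$\mathbb E_m[a\zeta]=\sqrt{1-m^2}\sum_{j\ge1}jc_jc_j^\star m^{j-1}.$$
Both sides are continuous in $h^\star\in L^2$, so the identity holds in general. Assumption 2 gives the first claim.

Taking $f=h^\star$ and $g(u)=u\sigma'(u)$ gives $\mathbb E_m[au]=-c_\sigma+O(|m|^{q+1})$, which implies the second claim for small $\eta_0$.

At $m=0$, the nonconstant variable $y$ is independent of $u$, and $\sigma'$ does not vanish almost everywhere. Hence $a\ne0$ with positive probability. Since $\mathbb E_0[a\zeta]=0$, the last two quantities are positive at $m=0$, and continuity concludes. ∎

Let $x=\sqrt d\,m$, and define
$$b=\frac1{\sqrt n}\sum_ia_i\zeta_i,\qquad r=\frac1{\sqrt n}\sum_i(a_iu_i+c_\sigma),\qquad Q=\frac nd\,\|P_{\{w,e\}^\perp}G\|^2,$$
where $P$ denotes orthogonal projection. Put $A=\sqrt{n/d}\,(1/\gamma-c_\sigma)$, so that $\gamma=\gamma(\alpha)$ means $A=1/\alpha$. The vector $\sqrt{n/d}\,(w/\gamma+G)$ has coordinates $A+r/\sqrt d$ along $w$ and $b/\sqrt d$ along $e$. Its remaining part has squared norm $Q$. The next value of $x$ is thus exactly
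$$x'=\frac{(A+r/\sqrt d)\,x+\sqrt{1-m^2}\,b}{\big((A+r/\sqrt d)^2+b^2/d+Q\big)^{1/2}}.\tag{4}$$

From now on, one-step statements assume $|m|\le\eta_0$. Let $\bar b,\bar r$ be the means of $b,r$ for an unselected batch. By Lemma 1,
$$\bar b=k(m)\,\lambda x^q,\qquad|\bar r|\le|\bar b|.\tag{5}$$
Set $\tilde b=b-\bar b$, $\tilde r=r-\bar r$ and $Y=1+|\tilde b|+|\tilde r|+\sqrt Q$.

For an unselected batch, $Q=(n^{-1}\sum_ia_i^2)\,\chi^2_{d-2}/d$, where the chi-square variable is independent of $(a_i,u_i,\zeta_i)_i$. Together with (3), this gives
$$\mathbb EY^p\le C_p\quad\text{for every }p\ge1.\tag{6}$$
The bound (6) also holds for a selected batch, whose $Y$ is at most the sum of those of the two candidates.

**Lemma 2 (Selection bias).** *If $\psi$ is informative, there are $n_0$ and $\eta_1,\kappa_0\in(0,1]$ such that the selected batch has $\mathbb E\tilde b\ge\kappa_0$ whenever $n\ge n_0$ and $|m|\le\eta_1$.*

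*Proof.* For each candidate batch let $\Psi=n^{-1/2}\sum_i(\psi(y_i,u_i)-\mathbb E_m\psi)$. Both candidates have centered $\tilde b$, so the selected one satisfies
$$\mathbb E\tilde b=\tfrac12\,\mathbb E\big[(\tilde b^{(1)}-\tilde b^{(2)})\operatorname{sign}(\Psi^{(1)}-\Psi^{(2)})\big].$$
This number depends only on $(n,m)$.

Take any sequence with $n\to\infty$ and $m\to0$. By Lyapunov's central limit theorem, $(\tilde b^{(1)},\Psi^{(1)})$ converges to a centered Gaussian vector with the covariance of $(av,\psi)$ under $\mathbb E_0$. Its off-diagonal entry is $\kappa_\psi>0$, so $\operatorname{Var}_0\psi>0$. The integrand is therefore almost surely continuous at the limit, and it is uniformly integrable by (6). Hence
$$\mathbb E\tilde b\to\frac{\kappa_\psi}{\sqrt{\pi\operatorname{Var}_0\psi}}>0.$$
Since the sequence was arbitrary, the lemma follows. ∎

### A.3 One-step inequalities for the overlap

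In the rest of Appendix A, $A=1/\alpha$ with $0<\alpha\le1$. Put
$$\rho_1=\frac{\alpha r}{\sqrt d},\qquad\rho_2=\frac{\alpha b}{\sqrt d},\qquad\rho_3=\alpha^2Q,\qquad N=\big((1+\rho_1)^2+\rho_2^2+\rho_3\big)^{1/2}.$$
Then (4) reads
$$x'=\frac{(1+\rho_1)\,x+\alpha\sqrt{1-m^2}\,b}{N}.\tag{7}$$
We distinguish two regimes by the relative strength of the signal,
$$s(x)=\frac{\alpha\lambda|x|^q}{1+|x|}.$$

**Lemma 3 (Strong signal).** *There is $K\ge1$ such that $s(x)\ge K(1+\alpha Y)$ implies*
$$|x'|\ge\min\Big\{\frac{\sqrt d}{16},\ \frac{\alpha\lambda|x|^q}{K(1+\alpha Y)}\Big\}.$$

*Proof.* The numerator of (7) is $x+\alpha(mr+\sqrt{1-m^2}\,b)$. By (5), its absolute value is at least $\alpha|\bar b|/2-|x|-\alpha Y$. For large $K$,
$$\alpha|\bar b|\ge cK(1+\alpha Y)(1+|x|)\ge4(|x|+\alpha Y),$$
so this absolute value is at least $\alpha|\bar b|/4$. Also $N\le1+\alpha Y+2\alpha|\bar b|/\sqrt d$. Hence
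$$|x'|\ge\min\Big\{\frac{\sqrt d}{16},\ \frac{\alpha|\bar b|}{8(1+\alpha Y)}\Big\},$$
and we conclude by (5), enlarging $K$ if needed. ∎

Fix $s_*=8K$, and let $\mathcal G=\{Y\le\alpha^{-1/2}\}$.

**Lemma 4 (Weak signal).** *There are $\eta\in(0,\eta_0]$ and $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$, $|m|\le\eta$ and $s(x)\le s_*$. There is $J\in[1/2,2]$, not depending on the batch, such that on $\mathcal G$*
$$x'\ge x+\frac{\alpha\bar b_+}2+Z,\qquad Z=\alpha(J\tilde b-2\bar b_-)-C\alpha^2Y^2\big(|x|+d^{-1/2}+\alpha Y\big).$$

*Proof.* Let $\bar\rho_1=\alpha\bar r/\sqrt d$ and $\bar\rho_2=\alpha\bar b/\sqrt d$. By (5),
$$|\bar\rho_1|\le|\bar\rho_2|\le Cs_*(\eta+d^{-1/2}).$$
Moreover $|\rho_i-\bar\rho_i|\le\alpha Y/\sqrt d$ for $i=1,2$, and $\rho_3\le\alpha^2Y^2$. On $\mathcal G$, all these quantities are as small as we wish when $\eta$ and $\alpha_0$ are small.

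Near the origin, the function $J(\rho)=\sqrt{1-m^2}/N$ is Lipschitz with values in $[3/4,5/4]$. With $J=J(\bar\rho_1,\bar\rho_2,0)$, we get
$$\alpha J(\rho)\,b\ge\tfrac34\alpha\bar b_+-\tfrac54\alpha\bar b_-+\alpha J\tilde b-C\alpha Y\big(\alpha Yd^{-1/2}+\alpha^2Y^2\big).$$
For the other term of (7),
$$0\le1-\frac{1+\rho_1}N\le\rho_2^2+\rho_3\le2\bar\rho_2^2+3\alpha^2Y^2.$$
Finally, $2|x|\bar\rho_2^2=2|m||\bar\rho_2|\,\alpha|\bar b|\le\alpha|\bar b|/4$. Substituting these estimates in (7) proves the claim. ∎

We now turn Lemma 4 into a drift bound. For $B>0$ and $X_*\in\mathbb R$, let
$$V(X)=\frac\pi2-\arctan\big(B(X-X_*)\big).$$
Then $0<V<\pi$ and
$$\frac{c_V}{(1+|X|)^2}\le-V'(X)\le\frac{C_V}{(1+|X|)^2},\qquad|V''(X)|\le\frac{C_V}{(1+|X|)^3}.\tag{8}$$

**Lemma 5 (Drift).** *In the setting of Lemma 4, with $\alpha_0$ decreased if needed, let $L\ge1$, $X=x/L$ and $X'=x'/L$. Suppose that $\bar b_-\le1$ and $\kappa:=J\,\mathbb E\tilde b-2\bar b_-\ge0$.*

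*(i) We have*
$$\mathbb EV(X')-V(X)\le-c_V\,\frac\alpha L\,\frac{\bar b_++\kappa}{(1+|X|)^2}+C_V\alpha^2.$$

*(ii) Suppose also that the batch is unselected, $\bar b\ge0$, and $L=B=X_*=1$. There is a constant $x_\flat>0$ such that $\mathbb EV(x')-V(x)\le-c\alpha^2$ for $|x|\le x_\flat$.*

*Proof.* Set
$$h=\min\Big\{\frac{\alpha\bar b_+}{2L},\frac{1+|X|}4\Big\},\qquad\Xi=\frac{Z\mathbf 1_{\mathcal G}}L.$$
Since $s(x)\le s_*$, we have $\alpha\bar b_+/L\le C(1+|X|)$, and so $h\ge c\alpha\bar b_+/L$. For small $\alpha$,
$$|\Xi|\le C\alpha Y(1+|X|)\mathbf 1_{\mathcal G}\le\frac{1+|X|}{16}.\tag{9}$$
By (6), $\mathbb P(\mathcal G^c)\le\mathbb E[Y\mathbf 1_{\mathcal G^c}]\le C\alpha^3$. Therefore
$$\mathbb E\,\Xi\ge\frac{\alpha\kappa}L-C\alpha^2\big(|X|+d^{-1/2}+\alpha\big).\tag{10}$$
As $V$ is decreasing and bounded, Lemma 4 and Taylor's formula give
$$\mathbb EV(X')\le V(X+h)+V'(X+h)\,\mathbb E\,\Xi+\tfrac12\mathbb E[V''(\hat X)\,\Xi^2]+C\alpha^3,\tag{11}$$
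where $\hat X$ lies between $X+h$ and $X+h+\Xi$.

All points involved are within $\frac5{16}(1+|X|)$ of $X$. By (8), $V(X+h)\le V(X)-c_Vh/(1+|X|)^2$. By (8) and (9), the second-order term in (11) is at most $C_V\alpha^2$. Together with (10), this proves (i).

For (ii), take $|x|\le1/8$. Then $|\hat X|\le1/2$, and $V''\le-c$ on that interval. Also $\|\Xi-\alpha J\tilde b\|_2\le C\alpha^2$, so $\mathbb E\,\Xi^2\ge c\alpha^2$ by Lemma 1. Thus (10) and (11) give
$$\mathbb EV(x')-V(x)\le-c\alpha^2+C\alpha^2\big(|x|+d^{-1/2}+\alpha\big).$$
Choose $x_\flat$ and $\alpha_0$ small. ∎

### A.4 From the drift regime to recovery

Consider a trajectory started at $x_0$, and let $Y_j$ be the value of $Y$ at step $j\ge0$. We say that step $j<t_\eta$ *fails* if $\alpha Y_j>j+1$. By (6), its conditional probability of failing is at most
$$C\alpha^4(j+1)^{-4}.\tag{12}$$

**Lemma 6.** *Suppose that $\eta\le\eta_0$, and that either $\lambda\le1$ or $\alpha=\varepsilon$. If $s(x_0)\ge s_*$, then recovery or a failure occurs within $\Lambda+C_\varepsilon$ steps.*

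*Proof.* Let $U_j=s(x_j)/(2^{j+2}K)$, so that $U_0\ge2$. Suppose that $U_j\ge1$, step $j$ does not fail, and $j+1<t_\eta$. Then $1+\alpha Y_j\le2^{j+1}$ and $|x_{j+1}|<\sqrt d/16$, so Lemma 3 gives
$$|x_{j+1}|\ge2U_j(1+|x_j|).$$
The function $s$ increases with $|x|$, and $s(gx)\ge g^{q-1}s(x)$ for $g\ge1$. Since $q\ge2$, it follows that $U_{j+1}\ge U_j^q$.

Now let $1\le j<t_\eta$, and suppose that steps $0,\dots,j-1$ do not fail. We have $|x_1|\ge1$, hence $U_1\ge\max\{2,\alpha\lambda/(16K)\}$. This implies $\log U_1\ge c_\varepsilon\log(2+\lambda)$. On the other hand, $U_j\le\lambda d^{q/2}$. Therefore
$$c_\varepsilon\,q^{j-1}\log(2+\lambda)\le\log(2+\lambda)+\tfrac q2\log d,$$
which gives $j\le\Lambda+C_\varepsilon$. ∎

Let $\tau$ be the first time at which $s(x_t)\ge s_*$ or $|m_t|\ge\eta$.

**Proof of Theorem 1.** Take $\eta$ from Lemma 4 and $L=B=X_*=1$. Here $\mathbb E\tilde b=0$ and $\alpha=\varepsilon\min\{1,\lambda\}$, so $\alpha\lambda\ge\alpha^2/\varepsilon$.

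Consider a state before time $\tau$ with $\bar b\ge0$. The function $|x|^q/(1+|x|)^2$ increases with $|x|$. For $|x|\ge x_\flat$ and small $\varepsilon$, Lemma 5(i) and (5) therefore give
$$\mathbb EV(x')-V(x)\le-c\,x_\flat^q\,\alpha^2/\varepsilon+C\alpha^2\le-\alpha^2.$$
For $|x|\le x_\flat$, Lemma 5(ii) gives the bound $-c\alpha^2$.

If $\ell$ is odd, then $\bar b\ge0$ at every state before $\tau$, so $V(x_t)$ has drift at most $-c\alpha^2$. If $\ell$ is even, we use $V(|x_t|)$ instead. For $x\ge0$ its drift bound follows from $V(|x'|)\le V(x')$. For $x<0$ it follows after replacing $(w^\star,h^\star)$ by $(-w^\star,h^\star(-\,\cdot))$, which preserves the assumptions; we choose constants valid for both orientations. In either case, optional stopping yields $\mathbb E\tau\le C\alpha^{-2}$ from every starting point.

Divide the trajectory into attempts. An attempt first waits until $\tau$. It then resets the step counter and runs until recovery or the first failure. After a failure, a new attempt begins. By (12), each attempt fails with conditional probability at most $C\varepsilon^4\le1/2$, so the expected number of attempts is at most two. The total time has three parts.

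- The waiting periods have total expected length at most $2C\alpha^{-2}$.
- The failed runs have total expected length at most $2\sum_j(j+1)\,C\alpha^4(j+1)^{-4}\le C$.
- There is at most one run without a failure, and its length is at most $\Lambda+C_\varepsilon$ by Lemma 6.

Since $\alpha^{-2}=\varepsilon^{-2}\max\{1,D\}$, the theorem follows. ∎

**Remark 2.** Assumption 3 was used only to ensure $\gamma>0$. In Theorem 1 this is automatic for $n\le d^{\ell/2}$ and small $\varepsilon$. If negative rates are allowed, the bound of Theorem 1 also extends to $c_\sigma<0$ at every batch size. For odd $\ell$, apply the proof to $-a$ and $-w^\star$, which satisfy Lemma 1 with $-c_\sigma$ in place of $c_\sigma$. For even $\ell$, keep (2), halving $\varepsilon$ if its denominator vanishes. A negative rate then only changes the sign of $x'$ in (4), and the argument uses only $|x'|$.

**Proof of Theorem 2.** Take $n_0,\eta_1,\kappa_0$ from Lemma 2, and decrease $\eta$ so that $\eta\le\eta_1$. Let $L=\lambda^{-1/q}\ge1$. Then $\alpha=\varepsilon/L$, $L^2=D^{1/q}$ and $\bar b=k(m)X^q$.

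Fix $X_\flat\in(0,1)$ such that $\bar b_-\le\kappa_0/8$ for $X\ge-X_\flat$. In that range, the quantity $\kappa$ of Lemma 5 is at least $\kappa_0/4$. Choose $X_*=-X_\flat$ and $B=8/(\delta X_\flat)$. Let $\tau'$ be the earlier of $\tau$ and the first time at which $X_t\le-X_\flat$. Before $\tau'$, Lemma 5(i) gives
$$\mathbb EV(X')-V(X)\le-\frac{c_V\alpha^2}\varepsilon\,\frac{1+X_+^q}{(1+|X|)^2}+C_V\alpha^2\le-\alpha^2$$
for $\varepsilon$ small in terms of $\delta$. Thus $V(X_{t\wedge\tau'})+\alpha^2(t\wedge\tau')$ is a nonnegative supermartingale.

Each of the following events has probability at most $\delta/4$.

1. *The start satisfies $X_0<-X_\flat/2$.* Since $\mathbb Ex_0^2=1$, this has probability at most $4/(X_\flat^2L^2)$, which is small because $D\ge C$.
2. *The start satisfies $X_0\ge-X_\flat/2$, but $X_{\tau'}\le-X_\flat$.* For such a start $V(X_0)\le2/(BX_\flat)=\delta/4$, whereas $V\ge\pi/2$ below $-X_\flat$. Apply optional stopping.
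3. *The time $\tau'$ exceeds $4\pi/(\delta\alpha^2)$.* This follows from $\mathbb E\tau'\le\pi/\alpha^2$.
4. *The run started at time $\tau$ has a failure.* By (12), this has probability at most $C\varepsilon^4$.

Outside these events $\tau=\tau'$, and Lemma 6 gives
$$t_\eta\le\frac{4\pi}{\delta\varepsilon^2}\,D^{1/q}+\Lambda+C.$$

It remains to construct an informative score when the generative exponent is one. Let $g(y)=\mathbb E[v\mid y]$ and $\psi=a\operatorname{sign}g(y)$, so that $\kappa_\psi=\mathbb E_0[a^2|g(y)|]$. For the square loss, $\mathbb E_u\,a(y,u)^2>0$ for every $y$; otherwise $(y-\sigma)^2$, and hence $\sigma$, would be constant. For the correlation loss the same holds for every $y\ne0$, and $g$ cannot be supported on $\{y=0\}$ because it is nonzero with mean zero. In both cases $\kappa_\psi>0$. ∎

## B Proof of the lower bounds

All batches in this appendix are unselected.

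### B.1 A self-normalized estimate

**Lemma 7.** *Let $|m|\le\eta_0$, let $f\perp w$ be a fixed unit vector, and put $\omega_i=\langle f,z_i\rangle$. With the convention $0/0=0$, the variable $S=(\sum_ia_i\omega_i)^2/\sum_ia_i^2$ satisfies $\mathbb ES^p\le C_p(1+\bar b^2)^p$ for every $p\ge1$.*

*Proof.* We have $\mathbb E[a\omega]=\langle f,e\rangle\,\bar b/\sqrt n$. On the event $\sum_ia_i^2\ge n\,\mathbb Ea^2/2$, Lemma 1 gives $S\le C(\sum_ia_i\omega_i)^2/n$, and (3) bounds the $p$-th moment as claimed.

The complementary event has probability at most $C_pn^{-2p}$, by (3) and Markov's inequality. On it we use $S\le\sum_i\omega_i^2$, whose $p$-th power has $L^2$ norm at most $C_pn^p$. Its contribution is at most $C_p$ by Cauchy–Schwarz. ∎

### B.2 The explored subspace

For a first-order method, define
$$E_t=\operatorname{span}(w_0,G_0,\dots,G_{t-1},w_t),\qquad E_t^+=\operatorname{span}(E_t,G_t).$$
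Let $\mathcal F_t$ be generated by the seed, the answers before query $t$, and $P_{E_t}w^\star$. Let $\mathcal F_t^+$ also contain answer $t$ and $P_{E_t^+}w^\star$. These $\sigma$-fields are nested, and $m_t$ is $\mathcal F_t$-measurable.

**Lemma 8.** *Given $\mathcal F_t$, the component of $w^\star$ in $E_t^\perp$ is uniform on a centered sphere of that space. The same holds for $\mathcal F_t^+$ and $E_t^+$.*

*Proof.* We use the following fact. Suppose that the law of a pair of vectors $(\theta,g)$ is invariant under simultaneous orthogonal transformations, and that $\|\theta\|$ is constant. Then, given $g$ and $\langle\theta,g\rangle$, the component of $\theta$ in $g^\perp$ is uniform on a sphere. Indeed, apply an independent Haar matrix $O$ and condition on $(\theta,g,Og)$. The component of $O\theta$ in $(Og)^\perp$ is then uniform, with a radius determined by $Og$ and $\langle O\theta,Og\rangle$.

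The claim for $\mathcal F_0$ holds because $w_0$ is independent of $w^\star$. Assume it for $\mathcal F_t$. Apply an orthogonal map that fixes $E_t$ pointwise to $w^\star$ and to all the new inputs $z_i$. This preserves their conditional joint law, fixes $(y_i,u_i)_i$ and $P_{E_t}G_t$, and acts in the same way on
$$\theta=P_{E_t^\perp}w^\star\qquad\text{and}\qquad g=P_{E_t^\perp}G_t.$$
The fact therefore applies in $E_t^\perp$, conditionally on $\mathcal F_t$, $(y_i,u_i)_i$ and $P_{E_t}G_t$. This proves the claim for $\mathcal F_t^+$.

Finally, $w_{t+1}$ is $\mathcal F_t^+$-measurable. Passing to $\mathcal F_{t+1}$ reveals at most one coordinate of a uniform point on a sphere, which leaves the remainder uniform. ∎

Set $I_t=1+d\,\|P_{E_t}w^\star\|^2$. Then $I_t\ge1+x_t^2$ and $\mathbb EI_0=2$.

**Lemma 9.** *For $t\le d/8$, on the event $|m_t|\le\eta_0$,*
$$\mathbb E[I_{t+1}-I_t\mid\mathcal F_t]\le C(1+\lambda^2I_t^q).$$

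*Proof.* With $\theta,g$ as above, adjoining $G_t$ to $E_t$ increases $I_t$ by $d\langle\theta,g\rangle^2/\|g\|^2$, read as zero if $g=0$. Condition on $\mathcal F_t$ and $w^\star$. We may assume $\theta\neq0$, and we take $f=\theta/\|\theta\|$ in Lemma 7. Then
$$\langle\theta,g\rangle^2\le n^{-2}\Big(\sum_ia_i\omega_i\Big)^2.$$
The space $H=(E_t+\mathbb Rw^\star)^\perp$ has dimension $d'\ge d-2t-2\ge d/2$. The components of the $z_i$ in $H$ are independent of $(a_i,\omega_i)_i$. Hence
$$\|g\|^2\ge\|P_HG_t\|^2=n^{-2}\Big(\sum_ia_i^2\Big)\chi^2_{d'}$$
with an independent chi-square variable. By Lemma 7 and (5), the expected increase is at most
$$\frac{d\,\mathbb ES}{d'-2}\le C(1+\lambda^2x_t^{2q}).$$
Adjoining $w_{t+1}$ adds at most one $\mathcal F_t^+$-measurable direction. By Lemma 8, it contributes at most $d/(d-2t-2)\le2$ in expectation. ∎

### B.3 Proof of Theorem 3 and Corollary 2

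**Proof of Theorem 3.** We may assume $\eta\le\eta_0$, since $t_\eta$ is nondecreasing in $\eta$.

*The polynomial term.* Let $\tau_1$ be the first time at which $I_t\ge\eta^2D^{1/q}$. Since $D^{1/q}\le d$, we have $\tau_1\le t_\eta$. Before $\tau_1$ we have $\lambda^2I_t^q\le1$. For integers $T\le d/8$, Lemma 9 thus gives $\mathbb EI_{T\wedge\tau_1}\le2+CT$, and so
$$\mathbb P(t_\eta\le T)\le\frac{2+CT}{\eta^2D^{1/q}}.$$
For $T=\lfloor cD^{1/q}\rfloor$ with $c$ small, this is at most $\delta/2$ once $D$ exceeds a constant. For smaller $D$, the bound $t_\eta\ge cD^{1/q}-C$ is trivial.

*The term $\Lambda$.* For $t<t_\eta\wedge d/8$, Lemma 9 implies $\mathbb E[I_{t+1}\mid\mathcal F_t]\le C(2+\lambda)^2I_t^q$. Let $M\ge1$. By Markov's inequality and a union bound, with probability at least $1-C/M$,
$$I_0\le M\qquad\text{and}\qquad I_{t+1}\le M2^t(2+\lambda)^2I_t^q\quad\text{for all such }t.$$
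Iterate this, using $\sum_{j\ge0}q^{-j-1}\le1$ and $\sum_{j\ge0}jq^{-j-1}\le1$. For all $t\le t_\eta\wedge d/8$ we obtain
$$I_t\le(2M^2)^{q^t}(2+\lambda)^{2q_t},\qquad q_t=\frac{q^t-1}{q-1}.\tag{13}$$
Choose $M$ so that $C/M\le\delta/2$. If $t_\eta>d/8$, then $t_\eta\ge\Lambda$. Otherwise (13) and $I_{t_\eta}\ge\eta^2d$ give $q^{t_\eta}\ge c\log d/\log(2+\lambda)$. Since also $q^{t_\eta}\ge1$, we get $t_\eta\ge\Lambda-C$. ∎

**Proof of Corollary 2.** Here $\lambda\asymp d^{(\mu-q)/2}$ and $\mu_T=q+1/q_T$.

If $\mu<\mu_T$, take $M=\log d$ in (13). With probability tending to one, $I_t=o(d)$ for all $t\le T\wedge t_\eta$, which forces $t_\eta>T$.

If $\mu>\mu_T$, then with probability tending to one, $|x_0|\ge1/\log d$ and $Y_t\le\log d$ for all $t<T\wedge t_\eta$. Suppose that $t_\eta>T$ on this event. Since $\lambda$ grows polynomially, Lemma 3 applies inductively and gives $|x_t|\ge\lambda^{q_t}/\operatorname{polylog}d$ for $t\le T$. At $t=T$ this exceeds $\sqrt d$, a contradiction. ∎

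### B.4 Proof of Theorem 4

We may assume $D\ge1$. Let $R=D^{\nu/(2q)}$, so that $1\le R\le d^{\nu/2}$ and $\lambda^2R^{2q}=D^{\nu-1}\le1$. Fix an integer $p\ge2q/\nu$. Consider one step from a state with $|x|\le R$, with an arbitrary $A\in\mathbb R$ in (4), and now write $\alpha=1/(1+|A|)$.

By (5), $\bar b$ and $\bar r$ are bounded, so $Y'=1+|b|+|r|+\sqrt Q$ has bounded moments. So does $\hat b=|b|/\sqrt Q$, because $\hat b^2=Sd/\chi^2_{d-2}$ with $f=e$ in Lemma 7. Put
$$\varrho=A+\frac r{\sqrt d},\qquad N'=\Big(\varrho^2+\frac{b^2}d+Q\Big)^{1/2},\qquad\cos\varphi=\frac{|\varrho|}{N'},\qquad W=\frac{\operatorname{sign}(\varrho)\sqrt{1-m^2}\,b}{N'},$$
where $\varphi\in[0,\pi/2]$ and, here, $\operatorname{sign}0=1$. Then $|x'|=|x\cos\varphi+W|$ and $|W|\le\hat b\sin\varphi$. We need three estimates, all uniform in $A$.

*(a) $\mathbb E\sin^2\varphi\ge c\alpha^2$.* We have $\mathbb EQ\ge c$ and $\mathbb EQ^2\le C$. By the Paley–Zygmund and Markov inequalities, the event $\{Q\ge c,\ Y'\le C\}$ has probability at least $c$. On it, $\sin^2\varphi\ge c/(c+(|A|+C)^2)$.

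*(b) $\mathbb EW^{2j}\le C\alpha^2$ for $1\le j\le p$.* If $|A|\ge2Y'$, then $|\varrho|\ge|A|/2$ and $\sin\varphi\le2Y'/|A|\le3\alpha Y'$. Otherwise $3\alpha Y'\ge1$. In both cases $\sin\varphi\le3\alpha Y'$, so $W^{2j}\le9\alpha^2Y'^2\hat b^{2j}$.

*(c) $|\mathbb E[W\cos^{2p-1}\varphi]|\le C(\alpha|\bar b|+\alpha^2)$.* This is immediate if $|A|<2$, so let $|A|\ge2$. On $\{|A|\ge2Y'\}$ we have
$$W\cos^{2p-1}\varphi=\sqrt{1-m^2}\;\frac{b\cos^{2p}\varphi}\varrho,\qquad1-\cos^{2p}\varphi\le3p\,\alpha Y',\qquad\Big|\frac1\varrho-\frac1A\Big|\le C\alpha^2Y'.$$
There $W\cos^{2p-1}\varphi$ differs from $\sqrt{1-m^2}\,b/A$ by at most $C\alpha^2Y'^2$. On the complement, the difference is at most $\hat b+Y'\le9\alpha^2Y'^2(\hat b+Y')$. Taking expectations proves (c).

The binomial formula gives
$$x'^{2p}\le x^{2p}\cos^2\varphi+2p\,x^{2p-1}W\cos^{2p-1}\varphi+C\big(x^{2p-2}W^2+W^{2p}\big).$$
Using (a)–(c), then Young's inequality, and then (5),
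$$\begin{aligned}\mathbb Ex'^{2p}-x^{2p}&\le-c\alpha^2x^{2p}+C\alpha|\bar b||x|^{2p-1}+C\alpha^2(1+|x|^{2p-1})\\&\le C\bar b^2x^{2p-2}+C\\&\le CD^{\nu-1}x^{2p}+C.\end{aligned}$$

Let $\tau_2$ be the first time at which $|x_t|>R$, and let $T=\lfloor D^{1-\nu}\rfloor$. Since $\mathbb Ex_0^{2p}\le C$, iterating the last bound gives $\mathbb Ex_{T\wedge\tau_2}^{2p}\le C(1+T)\le CD$. For large $d$ we have $R<\eta\sqrt d$, so $\tau_2\le t_\eta$. Therefore
$$\mathbb P(t_\eta\le T)\le\frac{CD}{R^{2p}}\le\frac CD.\qquad∎$$
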